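# Zeroth-Order Variance Reduction without Smoothness: Optimal Query Complexity for Weakly Convex Finite Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroth-order variance-reduced methods find an $\epsilon$-stationary point of an average of $n$ smooth functions on $\mathbb R^d$ with $O(d\sqrt n\,\epsilon^{-2})$ function queries. We determine the complexity when the components are only Lipschitz and weakly convex. For $\sqrt d/n\le\epsilon\lesssim1/\sqrt n$ and at least polylogarithmic dimension, it is
$$\widetilde\Theta\big(d^{5/4}n^{3/4}\epsilon^{-2}+d^{1/4}n^{1/2}\epsilon^{-5/2}\big).$$
The second term alone is the optimal number of subgradient queries. Hence variance reduction without smoothness outperforms the bound that zeroth-order gradient descent attains with smoothness. Moreover, the price of using function values instead of subgradients falls from $d$ as the accuracy increases, and can be polylogarithmic. Our algorithm, ZO-Screen-Coord, uses two-point probes to decide which coordinate-wise estimates to compute. The lower bounds hold for all randomized algorithms.

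## 1 Introduction

In black-box attacks and simulation-based learning, losses are available only through their values. Many such tasks take the form
$$\min_{x\in\mathbb R^d}f(x):=\frac1n\sum_{i=1}^nf_i(x).$$
A *function query* returns the exact value $f_i(x)$ at a chosen pair $(i,x)$. A *subgradient query* also returns an element of $\partial f_i(x)$.

For smooth components, ZO-GD reaches gradient norm $\epsilon$ with $O(dn\epsilon^{-2})$ function queries (Nesterov & Spokoiny, 2017). In the finite-sum regime $n\le\epsilon^{-2}$, SPIDER-SZO (Fang et al., 2018) and ZO-SPIDER-Coord (Ji et al., 2019) lower this to $O(d\sqrt n\,\epsilon^{-2})$. The latter replaces every component gradient by a coordinate-wise estimator, at $2d$ queries each.

These analyses need Lipschitz gradients, which hinge-type losses lack. The attack loss in the experiments of Ji et al. (2019) is itself nonsmooth. The standard nonsmooth model is weak convexity, which covers maxima of smooth functions, such as targeted attack losses for a smooth classifier. For black-box components of this kind, we know of no bound below $dn\epsilon^{-2}$ in the finite-sum regime. Two questions arise.

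- **Q1.** Can variance reduction keep the $\epsilon^{-2}$ rate and outperform ZO-GD without smoothness? What is the optimal complexity?
- **Q2.** Must a zeroth-order method pay $d$ times the first-order complexity?

**Table 1.** Function query complexity for $\sqrt d/n\le\epsilon\lesssim1/\sqrt n$. Other parameters and logarithms are omitted. Here $\epsilon$ bounds a norm, not its square. Starred rows combine a first-order method with the coordinate-wise estimator.

| Method | Components | Function queries |
|---|---|---|
| ZO-GD | smooth | $dn\epsilon^{-2}$ |
| ZO-SPIDER-Coord | smooth | $dn^{1/2}\epsilon^{-2}$ |
| Stochastic subgradient* | weakly convex | $d\epsilon^{-4}$ |
| Proximal point with cutting planes* | weakly convex | $d^2n\epsilon^{-2}$ |
| **ZO-Screen-Coord** (Theorem 1) | weakly convex | $d^{5/4}n^{3/4}\epsilon^{-2}+d^{1/4}n^{1/2}\epsilon^{-5/2}$ |
| **Lower bound** (Theorem 2) | weakly convex | $d^{5/4}n^{3/4}\epsilon^{-2}+d^{1/4}n^{1/2}\epsilon^{-5/2}$ |

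### 1.1 Summary of Contributions

For Q1, we prove the matching bounds in Table 1. The first term has the $\epsilon^{-2}$ rate and depends on the Lipschitz constant only through logarithms. It is $(n/d)^{1/4}$ times smaller than the ZO-GD bound and $(nd)^{1/4}$ times larger than the ZO-SPIDER-Coord bound. We also locate the limit of variance reduction: for $\epsilon\le\sqrt d/n$, every method needs $\widetilde\Omega(\epsilon^{-2})$ full passes over the data, even with subgradients.

For Q2, the answer is no. The ratio of the two optimal complexities is $\widetilde\Theta(1+dn^{1/4}\epsilon^{1/2})$. Function values are therefore as useful as subgradients, up to logarithms, when $\sqrt d/n\le\epsilon\le d^{-2}n^{-1/2}$.

The main algorithmic tool is a screening lemma. It approximates the sum of an adaptively generated stream of vectors in every direction, while reading only $\widetilde O(d)$ of them in full at constant relative accuracy.

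### 1.2 Related Work

**Weakly convex optimization.** Davis & Drusvyatskiy (2019) proved the $\epsilon^{-4}$ subgradient bound, which is optimal in high dimension (Li & Pan, 2026; Liu, 2026). Davis et al. (2022) used cutting planes in low dimension. Drusvyatskiy & Paquette (2019) accelerated finite sums whose composite structure is known to the algorithm.

**Algorithmic ingredients.** Nested reference points come from SNVRG (Zhou et al., 2018). Random shifts for extracting subgradients from values come from Lee et al. (2018). Our screening rule is a form of online $\ell_1$ Lewis weight sampling (Cohen & Peng, 2015; Cohen et al., 2016; Woodruff & Yasuda, 2023). We analyze it for adaptive streams by sequential chaining, in the style of Rakhlin et al. (2015). Our inner solver is related to low-regret cutting planes (Gollapudi et al., 2021), for which Sakaue (2026) and Gupta et al. (2026) obtained $O(\sqrt d)$ regret.

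**Lower bounds.** We build on the hidden chains of Carmon et al. (2020). Peng et al. (2026) hide directions across many components of a smooth sum. Xia & Yuan (2026) charge exact function queries stage by stage. Zhou et al. (2026) and Ou et al. (2026) construct recursive hard paths in low dimension. The cancelling convex walls of Section 3 are what produce our exponents.

**Notations.** We write $\|a\|_M=(a^\top Ma)^{1/2}$ and $B(o,R)$ for a closed ball. The symbol $\mathbb E_t$ denotes expectation given the history before round $t$. The letters $c,C$ denote positive absolute constants. Tildes hide polylogarithmic factors in the problem parameters and the inverse failure probability.

## 2 ZO-Screen-Coord for Weakly Convex Optimization

**Assumption 1.** Each $f_i$ is $G$-Lipschitz, each $f_i+\frac\rho2\|\cdot\|^2$ is convex, and $f(x_0)-\inf f\le\Delta$.

Let $P(y)=\arg\min_x\{f(x)+\rho\|x-y\|^2\}$. The point $y$ is *$\epsilon$-stationary* if the gradient $2\rho(y-P(y))$ of the Moreau envelope has norm at most $\epsilon$. This gradient belongs to $\partial f(P(y))$. Put
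$$\kappa=G/\epsilon,\qquad T=\rho\Delta/\epsilon^2.$$
We assume $\kappa\ge1$, since otherwise every point is stationary.

Replacing $f_i(x)$ by $\rho\epsilon^{-2}f_i(x_0+\epsilon x/\rho)$ gives $\rho=\epsilon=1$, Lipschitz constant $\kappa$ and gap $T$. We use these units in this section. Define
$$\phi_y=f+\|\cdot-y\|^2,\qquad\Gamma_y=\phi_y-\min\phi_y.$$
The function $\phi_y$ is $1$-strongly convex, and $\phi_{y'}-\phi_y$ is affine with gradient $2(y-y')$. Hence $P$ is $2$-Lipschitz and
$$\Gamma_y(u)\ge\tfrac12\|u-P(y)\|^2,\qquad \Gamma_{y'}(u)\le\Gamma_y(u)+2\|y-y'\|\,\|u-P(y')\|.\tag{1}$$
Also $\|y-P(y)\|\le\kappa/2$.

### 2.1 ZO-Screen-Coord Algorithm

To draw a *cut* of $f_i$ at $x$, sample $w$ uniformly from $x+[-\beta,\beta]^d$ and define
$$g=\sum_{j=1}^d\frac{f_i(w+\tau\mathbf e_j)-f_i(w-\tau\mathbf e_j)}{2\tau}\,\mathbf e_j.$$
Drawing a cut costs no queries. *Reading* it costs $2d$. *Probing* it in a unit direction $z$ means computing $\sqrt d\,[f_i(w+\tau z/\sqrt d)-f_i(w)]/\tau$, which costs two.

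**Lemma 1.** For any $\iota,\delta'>0$ there are $\beta,\tau>0$, depending only on $d,\kappa,\iota,\delta'$, for which the following holds with probability at least $1-\delta'$. Every probe is within $\iota$ of $\langle g,z\rangle$, we have $\|g\|\le2\kappa$, and
$$f_i(u)\ge f_i(x)+\langle g,u-x\rangle-\tfrac12\|u-x\|^2-\iota\qquad\text{for }\|u-x\|\le16\kappa.\tag{2}$$

Let $\delta$ be the allowed failure probability, and let $L=C\log(nd\kappa(2+T)/\delta)$ with $C$ large. The first routine decides which vectors to read.

> **Algorithm 1: Screen**
>
> **Input:** $\lambda\in(0,1]$ and a stream $a_1,\dots,a_b\in\mathbb R^D$ with $\|a_t\|\le A$. A matrix $0\preceq S_t\preceq I/(2A^2)$ is fixed before $a_t$ is drawn.
>
> Set $\gamma=\lambda^2/L^4$ and $M_0=2A^2I$. For $t=1,\dots,b$:
>
> 1. Let $s_t=\max\{1/b,\ \|a_t\|_{M_{t-1}^{-1}+S_t}\}\le1$. Using $O(L)$ probes along directions from $N(0,M_{t-1}^{-1}+S_t)$, find $p_t\in[s_t,\min\{1,4s_t\}]$.
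> 2. With probability $p_t$, read $a_t$ and output $\tilde a_t=a_t/p_t$. Otherwise output $\tilde a_t=0$.
> 3. Set $M_t=M_{t-1}+\gamma\tilde a_t\tilde a_t^\top$.

The main algorithm takes normalized gradient steps on the envelope. It tracks $P(y)$ at radii $R_k=2^k$ for $0\le k\le J:=\lceil\log_2(8\kappa)\rceil$. Level $k$ stores an estimate $o_k$ of $P(y)$, a table $(w_i^k,g_i^k)_{i\le n}$ of mostly unread cuts, and an estimate $v_k$ of their mean $\bar g^k=\frac1n\sum_ig_i^k$. Below, $c_0$ and $\lambda_0$ are small absolute constants.

> **Algorithm 2: ZO-Screen-Coord**
>
> Start at $y=0$. In iteration $s=0,1,\dots$, rebuild every level $k$ with $2^k\mid s$, from the top down. If $\|o_0-y\|\le7/16$, return $y$. Otherwise move $y$ a distance $1/32$ toward $o_0$.
>
> **Level $J$.** Set $o_J=w_i^J=y$, $g_i^J=v_J=0$ and $Q_J=B(y,R_J)$.
>
> **Level $k<J$.** Write $R=R_k$ and $o=o_{k+1}$, and set $Q_k=B(o,R)$.
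>
> **(a) Solve.** Let $b=\lceil L^5\sqrt d\,\kappa/R\rceil$ and $\eta=c_0\lambda_0\sqrt d/(45\kappa R)$. For $t=1,\dots,b$:
>
> - Let $x_t$ and $\Sigma_t$ be the mean and covariance of the density on $Q_k$ proportional to $\exp\big(-\frac{d\|u-o\|^2}{2R^2}-\eta\sum_{t'<t}\ell_{t'}(u)\big)$.
> - Draw a uniform index $i$ and a cut $g_t$ of $f_i$ at $x_t$. Put $a_t=g_t-g_i^{k+1}$.
> - Pass $(a_t,\langle a_t,x_t-o\rangle/R)$ to Screen with $\lambda=\lambda_0$, $A=6\kappa$ and $S_t=\mathrm{diag}\big(\frac{d\Sigma_t}{2A^2R^2},0\big)$. Call the first $d$ output coordinates $\tilde a_t$.
> - With $h_t=v_{k+1}+2(x_t-y)$, set
> $$\ell_t(u)=\langle\tilde a_t+h_t,u-x_t\rangle+\lambda_0|\langle\tilde a_t,u-x_t\rangle|+\lambda_0|\langle h_t,u-x_t\rangle|.$$
>
> Then set $o_k=\frac1b\sum_tx_t$.
>
> **(b) Tabulate.** Independently for each $i$, draw $w_i^k$ uniformly from $x_1,\dots,x_b$, and draw a cut $g_i^k$ of $f_i$ there.
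>
> **(c) Average.** Let $b'=\lceil4^{k+1}L^4J^2\sqrt d\,\kappa/\lambda_0^2\rceil$. Form a stream of $b'$ vectors $g_i^k-g_i^{k+1}$. If $b'\le n$, use independent uniform indices. Otherwise round $b'$ up to a multiple of $n$ and list each index $b'/n$ times consecutively. Run Screen with $\lambda=\lambda_04^{-k}/J$, $A=4\kappa$ and $S_t=0$. Let $v_k$ be $v_{k+1}$ plus the mean output.

The moments in (a) belong to explicit log-concave densities and require no queries. We count queries only.

### 2.2 Complexity and Convergence Analysis

The first result controls Screen in all directions at once.

**Lemma 2.** Let $S_t$ and the law of $a_t$ depend arbitrarily on the past, and let $L\ge C\log(2bD/\delta')$. The following hold with probability at least $1-\delta'$.

(a) For every $z\in\mathbb R^D$, and for both $\psi(r)=r$ and $\psi(r)=|r|$,
$$\Big|\sum_t\psi(\langle\tilde a_t,z\rangle)-\sum_t\mathbb E_t\psi(\langle a_t,z\rangle)\Big|\le\lambda\sum_t\mathbb E_t|\langle a_t,z\rangle|+\frac{L^4A\sqrt D}{\lambda}\|z\|.$$
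This part holds for any choice $p_t\in[s_t,1]$, including $p_t\equiv1$.

(b) The number of reads is at most $O(DL^5/\lambda^2)+7\sum_t\|\tilde a_t\|_{S_t}$.

By (2), linearization errors are almost nonnegative. Their mean absolute value is therefore controlled by their mean, and this replaces smoothness. Define
$$r_i^k(u)=f_i(u)-f_i(w_i^k)-\langle g_i^k,u-w_i^k\rangle,\qquad e_k=v_k-\bar g^k.$$

**Lemma 3.** Suppose $n\ge L^5\sqrt d\,\kappa$. With probability at least $1-\delta$, every rebuild in iterations $s\le50T$ has the following properties, where $y$ is the iterate at that time.

1. $\|o_k-P(y)\|\le R_k/16$.
2. $\frac1n\sum_i|r_i^k(u)|\le12(\Gamma_y(u)+R_k^2)$ for all $u\in Q_k$.
3. If $k<J$, then for all $z$,
$$|\langle e_k-e_{k+1},z\rangle|\le\frac{\lambda_0}J\Big(\frac{4^{-k}}n\sum_i|\langle g_i^k-g_i^{k+1},z\rangle|+\|z\|\Big).$$
4. Step (a) makes $\widetilde O(d)$ reads, and step (c) makes $\widetilde O(\min\{n,16^kd\})$ reads.

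Large Lipschitz constants thus increase the number of probes, but affect the number of reads only logarithmically.

**Theorem 1.** Let Assumption 1 hold and $n\ge\max\{d,\sqrt d\,G/\epsilon\}$. With probability at least $1-\delta$, ZO-Screen-Coord finds an $\epsilon$-stationary point using
$$\widetilde O\Big(nd+\frac{\rho\Delta}{\epsilon^2}\Big(d^{5/4}n^{3/4}+d^{1/4}\sqrt{nG/\epsilon}\Big)\Big)$$
function queries. With subgradients as cuts, it uses $\widetilde O\big(n+\rho\Delta\epsilon^{-2}d^{1/4}\sqrt{nG/\epsilon}\big)$ subgradient queries.

## 3 Lower Bounds for Weakly Convex Finite Sums

Both terms come from one family of instances. An instance has a sequence of stages, and each stage hides a direction in the sum of $k$ vectors held by unknown components. Locating these components costs $\Omega(n)$ queries. Learning their vectors costs $\Omega(kd)$ function values. A stage consumes only $\widetilde O((k/d)^{1/4})$ of the normalized gap.

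### 3.1 Hard Instances

In this section $L=C\log(nT)$. Assume $L^4\le d\le k\le n$ and $T\ge\sqrt n$. Set
$$m=\lfloor d/2\rfloor,\qquad\Lambda=n/\sqrt k,\qquad\sigma=\Lambda/\sqrt m,\qquad\omega=\sigma\sqrt L.$$
Let $j_0$ be the least integer with $4^{j_0}\ge k\omega/n=\sqrt{kL/m}$. Let $H$ be the largest integer with $(H+1)2^H\le c_1T$, for a small constant $c_1$. The assumptions give $j_0<H\le L$.

**Tree and variables.** Take a complete binary tree of height $H$, with leaves at height $0$. Write $v0,v1$ for the left and right children of $v$. The *stages* are the nodes of height $j_0+1$, numbered from left to right. Their number is
$$S=2^{H-j_0-1}\ge cT(d/k)^{1/4}L^{-5/4}.\tag{3}$$
The *test leaf* of a stage is the leftmost leaf below its right child.

The variable $x$ contains a block $z\in\mathbb R^m$. It also contains one block of dimension $\lfloor d/(4H+4)\rfloor\ge L$ for each pair (height, side), where the root counts as a left child. Nodes of the same height and side share a block. Let $X$ be the set where $\|z\|\le1$ and every height-$j$ block has norm at most $2^j$.

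Give each node an independent uniform unit *key* $\theta_v$. Fix a smooth radial map $\pi$ that is the identity on the unit ball, takes values in $B(0,1.01)$, and has first and second derivatives $O(1)$. For a node $v$ of height $j$ with block $q$, put
$$\alpha_v=\langle\theta_v,\pi(q/2^j)\rangle.$$
Let $p$ be the block of the left nodes at height $j_0$, and put $\bar p=p/2^{j_0}$. Let $\vartheta_s$ be the key of the left child of stage $s$.

**Walls.** Fix $k$ disjoint groups of $\lfloor n/k\rfloor$ components. Independently for each stage $s$ and group $l$, choose a uniform *owner* in the group and a vector $c_{sl}\sim N(0,\sigma^2I_m)$. Put
$$\mu_s=-\frac1n\sum_lc_{sl}\sim N(0,I_m/m),\qquad\hat\mu_s=\mu_s/\|\mu_s\|.$$
Let $h(t)=\int_0^t\min\{1,r_+/\omega\}\,dr$ and $\xi(a)=16\omega(a-3/4)$. Define
$$N_i=\max\Big\{8\Lambda\big(\max\{\|z\|,\|\bar p\|\}-1\big)_+,\ \max_{(s,l)\text{ owned by }i}h\big(\langle c_{sl},z\rangle+\xi(\langle\vartheta_s,\bar p\rangle)\big)\Big\},$$
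$$Z=\frac kn\sum_sh\big(\xi(\langle\vartheta_s,\pi(\bar p)\rangle)\big).$$
Each $N_i$ is convex. The common term $Z$ will cancel their average at $z=0$.

**Counter.** Fix a smooth nondecreasing $\psi$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[7/8,\infty)$. Let $A_v=\psi(2\alpha_v)$ and $D_v=\psi(\alpha_v)$. Set $E_v=D_{v0}D_{v1}$ at internal nodes, $E_v=\psi(\langle\hat\mu_s,\pi(z)\rangle)$ at the test leaf of stage $s$, and $E_v=1$ at all other leaves. With $V_j=4(j+1)2^j$, define at height $j$
$$\Phi_v=2D_vV_{j-1}+2^j(2+\alpha_v)\big(A_v+(1-A_v)E_v\big),$$
$$U_v=(1-D_v)(U_{v0}+D_{v0}U_{v1})+\Phi_v,$$
with $U_v=\Phi_v$ at leaves. Write $U=U_{\rm root}$. For large absolute constants $K$ and then $C_0$, the instance is
$$f_i=N_i-Z-KU+C_0\Lambda\,\mathrm{dist}(\cdot,X).$$

### 3.2 Complexity Analysis

**Lemma 4.** On an event $\mathcal G$ of probability at least $0.99$, each $f_i$ is $O(1)$-weakly convex and $O(\Lambda)$-Lipschitz, and $f(0)-\inf f=O(H2^H)$. Moreover, for an absolute $c_2>0$, the condition $\mathrm{dist}(0,\partial f(x))<c_2$ implies $x\in X$ and $\alpha_{\rm root}>7/8$.

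Say that $x$ *hits* a node $v$ with block $q$ if $\langle\theta_v,q\rangle>\|q\|/5$.

**Lemma 5.** If an algorithm makes at most $cSkd$ function queries, or at most $cSn$ subgradient queries, its output hits the root with probability at most $0.3$.

Taking $k$ as large as possible gives the first term of the complexity. Taking it as small as the Lipschitz bound permits gives the second.

**Theorem 2.** Suppose $C\log^4(nT)\le d\le n$, $T\ge\sqrt n$ and $\epsilon\le cG/\sqrt n$. Consider any randomized algorithm that finds an $\epsilon$-stationary point with probability at least $2/3$ on every instance satisfying Assumption 1. In the worst case it needs
$$\widetilde\Omega\Big(\frac{\rho\Delta}{\epsilon^2}\min\Big\{n,\ d^{1/4}\sqrt{nG/\epsilon}\Big\}\Big)$$
queries, even with subgradient access. With function queries alone, it also needs $\widetilde\Omega(\rho\Delta\epsilon^{-2}d^{5/4}n^{3/4})$ queries.

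Under these conditions the additive terms of Theorem 1 are dominated, so the two theorems match.

**Corollary 1.** In the setting of Theorem 2, let $\epsilon\ge\sqrt d\,G/n$. The optimal numbers of function and subgradient queries are, respectively,
$$\widetilde\Theta\Big(\frac{\rho\Delta}{\epsilon^2}\Big(d^{5/4}n^{3/4}+d^{1/4}\sqrt{nG/\epsilon}\Big)\Big)\qquad\text{and}\qquad\widetilde\Theta\Big(\frac{\rho\Delta}{\epsilon^2}\,d^{1/4}\sqrt{nG/\epsilon}\Big).$$

## 4 Conclusion

We determined the function and subgradient query complexities of weakly convex finite sums, up to logarithms, for accuracies between $\sqrt d\,G/n$ and order $G/\sqrt n$. Computing a coordinate-wise estimate for every sampled component is polynomially suboptimal in the interior of this range. Our lower bounds persist for smaller $\epsilon$, but we do not match them there. We have not optimized running time or logarithmic factors.

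# Technical Proofs

## A Proofs for ZO-Screen-Coord

### A.1 Auxiliary Lemma

We use three standard facts about log-concave laws.

- Linear images of log-concave laws are log-concave (Prékopa).
- A density $e^{-V}$ on a convex set, with $V$ $\mu$-strongly convex, has covariance at most $I/\mu$ (Brascamp–Lieb).
- A centered real log-concave $Y$ of variance $s^2$ satisfies $\Pr(|Y|>ts)\le e^{1-t}$ (Lovász & Vempala, 2007). Hence $\mathbb EY^4\le Cs^4$, and Hölder's inequality gives $\mathbb E|Y|\ge cs$.

In particular, $\Sigma_t\preceq R^2I/d$ in step (a), so $S_t$ is admissible.

**Lemma 6.** In step (a), put $\sigma_t=\|\tilde a_t\|_{\Sigma_t}+\|h_t\|_{\Sigma_t}$. Suppose $\eta\sigma_t\le c_0\lambda_0$ for all $t$, and $\eta R\sum_t(\|\tilde a_t\|+\|h_t\|)\le e^{L/2}$. Then
$$c_0\lambda_0\sum_t\sigma_t\le\sum_t\ell_t(u)+dL/\eta\qquad\text{for all }u\in Q_k.$$

*Proof.* Let $Z_t$ be the normalizing constant of the $t$-th density. For $u$ drawn from this density, put $Y=|\langle\tilde a_t,u-x_t\rangle|+|\langle h_t,u-x_t\rangle|$. Then $|\ell_t|\le2Y$ and $\mathbb E\ell_t=\lambda_0\mathbb EY\ge c\lambda_0\sigma_t$. The tail bound gives $\mathbb E[Y^2e^{2\eta Y}]\le C\sigma_t^2$. For small $c_0$, therefore,
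$$Z_{t+1}/Z_t=\mathbb Ee^{-\eta\ell_t}\le1-c\eta\lambda_0\sigma_t+C\eta^2\sigma_t^2\le e^{-c_0\eta\lambda_0\sigma_t}.$$

Now fix $u\in Q_k$ and let $\nu=e^{-L/2}/4$. The set $u+\nu(Q_k-u)$ has mass at least $\nu^de^{-d/2}$ under the first density. On this set, $\eta\sum_t\ell_t$ exceeds its value at $u$ by at most $1$. Thus $\log(Z_{b+1}/Z_1)\ge-\eta\sum_t\ell_t(u)-dL$. Comparing the two bounds proves the lemma. ∎

### A.2 Proof of Lemma 1

Almost surely $f_i$ is differentiable at $w$. The function
$$q(u)=f_i(w+u)-f_i(w)-\langle\nabla f_i(w),u\rangle+\tfrac12\|u\|^2$$
is convex and nonnegative. Hence $0\le q\le Y:=\sum_j[q(\tau\mathbf e_j)+q(-\tau\mathbf e_j)]$ on $\{\|u\|_1\le\tau\}$.

First differences of $f_i$ with spacing $\tau$ have size at most $\kappa\tau$. The integral of a second difference over an interval telescopes to at most $2\kappa\tau^2$. So $\mathbb EY\le d\tau^2(1+\kappa/\beta)$, and $Y\le\mathbb EY/\delta'$ with probability at least $1-\delta'$.

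The errors of $g$ and of every probe, relative to $\nabla f_i(w)$, are at most $\sqrt d(Y/\tau+\tau)$. For fixed $\beta$, this tends to zero with $\tau$, uniformly over instances. Weak convexity gives (2) with $(w,\nabla f_i(w),0)$ in place of $(x,g,\iota)$. Choosing first $\beta$ and then $\tau$ small proves the lemma. ∎

**Convention.** We take $\iota\le\lambda_0$ and $\delta'$ polynomially small. By $\chi^2$ concentration, the root mean square $\hat s$ of the Gaussian probes then yields an admissible $p_t=\min\{1,2\max\{\hat s,1/b\}\}$, except with probability $e^{-cL}$.

In the analysis, we replace a failed cut by a true subgradient at $x$ with exact probes, and an inadmissible $p_t$ by $s_t$. Only polynomially many cuts and probabilities occur. The modified run therefore equals the actual run except with probability $\delta/2$.

### A.3 Proof of Lemma 2

Scale so that $A=1$, and take $\|z\|\le1$. In round $t$, draw a conditionally independent copy $\tilde a_t'$ of $\tilde a_t$ that does not affect the process. Both vectors have Euclidean norm at most $b$ and $M_{t-1}^{-1}$-norm at most $1$. Put
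$$r_t=\langle\tilde a_t,z\rangle,\qquad r_t'=\langle\tilde a_t',z\rangle,\qquad V=\sum_t(|r_t|+|r_t'|)\le2b^2.$$
We have $|r_t|,|r_t'|\le\|z\|_{M_b}$, and therefore $\|z\|_{M_b}^2\le2+\gamma V\|z\|_{M_b}$. Consequently
$$|r_t|,|r_t'|\le2+\gamma V.\tag{4}$$

**Step 1: a short description at accuracy $\theta$.** Maintain a predictor $\hat z$, initially $0$. In round $t$, as long as some $a\in\{\tilde a_t,\tilde a_t'\}$ has $|\langle a,\hat z-z\rangle|>\theta$, make the *correction*
$$\hat z\leftarrow\hat z-\theta\,\mathrm{sign}(\langle a,\hat z-z\rangle)M_{t-1}^{-1}a.$$
Each correction lowers $\|\hat z-z\|_{M_{t-1}}^2$ by at least $\theta^2$.

After the corrections, let $e=\langle\tilde a_t,\hat z-z\rangle\in[-\theta,\theta]$. Let $\chi$ be $\langle\tilde a_t,\hat z\rangle=e+r_t$ clipped to $[-\theta,\theta]$, and update $\hat z\leftarrow\hat z-\gamma\chi M_t^{-1}\tilde a_t$. This update and the change from $M_{t-1}$ to $M_t$ together raise the potential by at most
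$$\gamma e^2-2\gamma e\chi+\gamma\chi^2=\gamma(e-\chi)^2\le2\gamma\theta|r_t|,$$
because $|e-\chi|\le\min\{|r_t|,2\theta\}$. The initial potential is at most $2$. So the number $K_\theta$ of corrections satisfies
$$\theta K_\theta\le2/\theta+2\gamma V.\tag{5}$$

Record each correction by its round, its vector and its sign, which gives $4b$ possibilities. From any fixed list of records, the predictor can be replayed online without knowing $z$.

**Step 2: chaining.** First let $z$ belong to a $b^{-2}$-net of the unit ball, of size at most $(3b^2)^D$. Put $\theta_j=2^j/\sqrt D$. Let $j^*$ be the first index with $\theta_{j^*}\ge2+\gamma V$, so that $1\le j^*<L$.

For $0\le j<j^*$, run Step 1 with $\theta=\theta_j$. In rounds with a correction, put $r_t^j=r_t$. In other rounds, let $r_t^j$ be the initial prediction $\langle\tilde a_t,\hat z\rangle$ if its absolute value exceeds $2\theta_j$, and $0$ otherwise. Put $r_t^{-1}=r_t$ and $r_t^{j^*}=0$.

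In all cases $|r_t^j-r_t|\le3\theta_j$ and $|r_t^j|\le2|r_t|$, where (4) covers $j=j^*$. Thus $\psi(r_t)$ is the sum of the *links*
$$\psi(r_t^{j-1})-\psi(r_t^j),\qquad0\le j\le j^*,$$
each of size at most $\min\{5\theta_j,4|r_t|\}$. Decompose $\psi(r_t')$ in the same way.

A description of link $j$ consists of $\psi,j,j^*$, the lists at scales $j-1$ and $j$ where these exist, and also $z$ if $j=0$. Fix any description, and let $K$ be its total list length. It determines predictable functions $F_t$ of the sampled vector: zero in listed rounds, and otherwise the link clipped to $[-5\theta_j,5\theta_j]$.

The differences $Y_t=F_t(\tilde a_t)-F_t(\tilde a_t')$ are conditionally symmetric. Hence $\exp(\nu\sum Y_t-\frac{\nu^2}2\sum Y_t^2)$ is a supermartingale for every $\nu$. Take $\nu=\pm\alpha/\theta_j$ with $\alpha=\lambda/(200L)$. Give the description a failure probability proportional to $(8b)^{-K}$, divided further by the size of the net if $j=0$. A union bound shows that, except with probability $\delta'/(4b^2)$, every description satisfies
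$$\Big|\sum_tY_t\Big|\le5\alpha\sum_t|Y_t|+\frac{\theta_jL}\alpha\big(1+K+D\mathbf 1_{j=0}\big).$$

For the description generated by $z$, we have $\sum_t|Y_t|\le4V$, and the listed rounds contribute at most $10\theta_jK$ more. By (5) and the choice of $j^*$,
$$\theta_j\big(1+K+D\mathbf 1_{j=0}\big)\le C(\sqrt D+\gamma V).$$
Summing over the links gives the bound $\lambda V/10+CL^3(\sqrt D+\gamma V)/\lambda$. Passing from the net to the ball adds $O(1)$. Since $\gamma=\lambda^2/L^4$ and $L$ is large, we obtain, with $B=L^4\sqrt D/\lambda$,
$$\Big|\sum_t\big(\psi(r_t)-\psi(r_t')\big)\Big|\le\frac\lambda4V+\frac B4\qquad\text{for all }\|z\|\le1.\tag{6}$$

**Step 3: removing the copies.** The largest violation of (6) is at most $2b^2$, so its expectation is at most $\delta'/2$. With probability at least $1-\delta'/2$, its conditional expectation given the original process is at most $1$.

Given that process, $\psi(r_t')$ has mean $\mathbb E_t\psi(\langle a_t,z\rangle)$, by positive homogeneity. Write $\tilde N=\sum_t|r_t|$ and $N=\sum_t\mathbb E_t|\langle a_t,z\rangle|$. Jensen's inequality bounds the left side of (a) by
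$$\tfrac\lambda4(\tilde N+N)+B/4+1.$$
The case $\psi=|\cdot|$ gives $\tilde N\le\frac53N+\frac43(B/4+1)$. Substituting this proves (a).

**Step 4: counting reads.** Since $p_t\le4s_t$, every read satisfies at least one of
$$\|\tilde a_t\|_{M_{t-1}^{-1}}^2\ge1/48,\qquad\|\tilde a_t\|_{S_t}\ge1/7,\qquad p_t\le7/b.$$
A read of the first kind multiplies the determinant by at least $1+\gamma/48$, while $\det M_b/\det M_0\le(1+b^3)^D$. There are therefore $O(DL/\gamma)$ of them. The second kind occurs at most $7\sum_t\|\tilde a_t\|_{S_t}$ times. By a Chernoff bound, the third occurs $O(L)$ times except with probability $\delta'/2$. ∎

### A.4 Proof of Lemma 3

By a union bound, we may assume that every application of Lemma 2 below succeeds. We argue by induction over the rebuilds. At level $J$, property 1 follows from $R_J\ge8\kappa$, and property 2 from $|r_i^J(u)|\le\kappa R_J$. Also $e_J=0$.

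Consider a rebuild at level $k<J$. Write $\Gamma=\Gamma_y$ and $R=R_k<8\kappa$. The constants $C$ below do not depend on $\lambda_0$.

**Step 1: the higher levels remain accurate.** Since level $j$ was built, $y$ has moved at most $R_j/32$. Thus $\|o_j-P(y)\|\le R_j/8$, and in particular $P(y)\in B(o,R/4)$. The same estimate at the build times gives $\|o_j-o_{j+1}\|\le5R_j/16$ for $k<j<J$. Hence $Q_k\subset Q_{k+1}\subset\dots\subset Q_J$. Property 2 and (1) imply
$$\frac1n\sum_i|r_i^j(u)|\le14(\Gamma(u)+R_j^2)\qquad(j>k,\ u\in Q_k).\tag{7}$$

For $x,u\in Q_k$ we have the identity
$$\langle g_i^j,x-u\rangle=f_i(x)-f_i(u)-r_i^j(x)+r_i^j(u).\tag{8}$$
Subtract it for consecutive levels, apply (7), and sum property 3 over $k<j<J$. Since $4^{-j}R_j^2=1\le R$, this yields
$$|\langle e_{k+1},x-u\rangle|\le C\lambda_0\big(\Gamma(x)+\Gamma(u)+R^2\big).\tag{9}$$

Property 3 also gives $\|e_{k+1}\|\le5\lambda_0\kappa\le\kappa$. So $\|h_t\|\le4\kappa+4R\le36\kappa$. Together with $\|\tilde a_t\|_{\Sigma_t}\le\sqrt2AR/\sqrt d$, this shows $\sigma_t\le45\kappa R/\sqrt d$. Since $\|\tilde a_t\|\le Ab$, both hypotheses of Lemma 6 hold.

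**Step 2: the solver.** For $u\in Q_k$, put
$$\zeta_t=\mathbb E_tg_t+2(x_t-y),\qquad B_t(u)=\Gamma(u)-\Gamma(x_t)+\langle\zeta_t,x_t-u\rangle+\iota.$$
Let $q_t(u)=f_i(u)-f_i(x_t)-\langle g_t,u-x_t\rangle$ be the residual of the sampled cut. Its conditional mean is $B_t(u)-\iota-\|u-x_t\|^2$. By (2), it is at least $-\iota-\frac12\|u-x_t\|^2$. Therefore
$$B_t(u)\ge0,\qquad\mathbb E_t|q_t(u)|\le B_t(u)+\iota.\tag{10}$$

By (8), $\langle a_t,x_t-u\rangle=q_t(u)+r_i^{k+1}(x_t)-r_i^{k+1}(u)$. Moreover, $h_t+\mathbb E_ta_t=\zeta_t+e_{k+1}$. Hence (7), (9) and (10) give
$$\mathbb E_t|\langle a_t,x_t-u\rangle|+|\langle h_t,x_t-u\rangle|\le C\big(B_t(u)+\Gamma(x_t)+\Gamma(u)+R^2\big).$$

Let $Y(u)=\frac1b\sum_t(B_t(u)+\Gamma(x_t))$, so that $\frac1b\sum_t\langle\zeta_t,x_t-u\rangle=Y(u)-\Gamma(u)-\iota$. Apply Lemma 2(a) with $z=(o-u,R)$, for both choices of $\psi$. Its additive term divided by $b$, and the quantity $dL/(\eta b)$, are both $O(R^2/(\lambda_0L))$. This is at most $\lambda_0R^2$ for large $L$. Using (9) once more, we get
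$$\frac1b\sum_t\ell_t(u)+\frac{dL}{\eta b}\le\Gamma(u)-Y(u)+C\lambda_0\big(Y(u)+\Gamma(u)+R^2\big).$$
Fix $\lambda_0$ so that $C\lambda_0\le2^{-10}$. Lemma 6 then gives
$$\frac{c_0\lambda_0}b\sum_t\sigma_t+\frac12Y(u)\le2\Gamma(u)+2^{-10}R^2\qquad(u\in Q_k).\tag{11}$$

At $u=P(y)$, this shows $\frac1b\sum_t\Gamma(x_t)\le2^{-9}R^2$. Convexity and (1) give property 1. The same inequality shows $\sum_t\sigma_t=O(bR^2)$. The last term in Lemma 2(b) is therefore $O(\sqrt d\,bR/\kappa)=\widetilde O(d)$, so step (a) makes $\widetilde O(d)$ reads.

**Step 3: the new table.** Condition on $x_1,\dots,x_b$ and write $r_i=r_i^k$. By (10) and (11),
$$\frac1n\sum_i\mathbb E|r_i(u)|\le4\Gamma(u)+R^2.$$
The deviation $r_i(u)-\mathbb Er_i(u)$ is the inner product of $(o-u,R)$ with
$$\big(g_i^k-\mathbb Eg_i^k,\ (r_i(o)-\mathbb Er_i(o))/R\big).$$
These vectors are independent, centered and of norm at most $8\kappa$. Apply Lemma 2(a) to them with $p_t\equiv1$ and $\lambda=1$. Since $n\ge L^5\sqrt d\,\kappa$, for all $u\in Q_k$,
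$$\frac1n\sum_ir_i(u)\le\frac3n\sum_i\mathbb E|r_i(u)|+R^2\le12\Gamma(u)+4R^2.$$
By (2), $r_i(u)\ge-3R^2$. So $|r_i(u)|\le r_i(u)+6R^2$, and property 2 follows.

**Step 4: the new mean.** Condition on both tables. In either version of step (c), the average of the conditional laws is uniform on the $n$ differences. Lemma 2(a) and the choice of $b'$ give property 3. Lemma 2(b) bounds the reads by $\widetilde O(16^kd)$, and no index needs to be read twice. This completes property 4. ∎

### A.5 Proof of Theorem 1

Repeat every component $\lceil L^5\rceil$ times. This leaves $f$ unchanged and makes Lemma 3 applicable, at a polylogarithmic cost.

If the algorithm stops, then $2\|y-P(y)\|\le2(\frac7{16}+\frac1{16})=1$. Otherwise its unit step direction $u$ satisfies $\langle u,P(y)-y\rangle\ge3/8$. Evaluating $\phi_{y+u/32}$ at $P(y)$ gives
$$\min\phi_{y+u/32}\le\min\phi_y-\tfrac3{128}+\tfrac1{1024}<\min\phi_y-\tfrac1{50}.$$
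The algorithm therefore stops within $50T$ steps, and level $k$ is built at most $1+50T2^{-k}$ times.

In step (c), consecutive copies of a vector need only one set of probes. Indeed, $M_t$ does not change until the vector is read, and after that the vector is known. A rebuild at level $k$ thus costs
$$\widetilde O\big(\sqrt d\,\kappa+d^2+\min\{n,4^k\sqrt d\,\kappa\}+d\min\{n,16^kd\}\big)$$
function queries. This is $\widetilde O(nd)$, which covers the initial builds. For the others, use $\max\{d,\sqrt d\,\kappa\}\le n$ and
$$\min\{n,4^k\sqrt d\,\kappa\}\le2^kd^{1/4}\sqrt{n\kappa},\qquad\min\{n,16^kd\}\le2^kd^{1/4}n^{3/4}.$$
Summing over the $J+1$ levels proves the first bound.

With subgradient access, two queries reveal an entire stream vector. A rebuild then costs $\widetilde O(\sqrt d\,\kappa+\min\{n,4^k\sqrt d\,\kappa\})$, which gives the second bound. ∎

## B Proofs for the Lower Bounds

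### B.1 Proof of Lemma 4

Let $\mathcal G$ be the event that, for all stages $s,s'$ and groups $l$,
$$\|c_{sl}\|\le2\Lambda,\qquad\tfrac12\le\|\mu_s\|\le2,\qquad|\langle c_{s'l},\hat\mu_s\rangle|\le\omega,$$
and that $|\langle\vartheta_s,\vartheta_{s'}\rangle|\le1/16$ whenever $s\ne s'$. Gaussian and spherical concentration give $\Pr(\mathcal G)\ge0.99$. For the third condition with $s'=s$, note that $c_{sl}+\frac nk\mu_s$ is independent of $\mu_s$, and that $2n/k\le\omega/2$ because $k\ge m$.

**Step 1: regularity.** By induction, $0\le U_v\le V_j$ at height $j$. It follows that $U$ is nondecreasing in every $\alpha_v$ and every leaf signal $E_v$, when these are regarded as independent variables.

Put $I_v=U_{v0}+D_{v0}U_{v1}$, with $I_v=0$ at leaves. Then
$$I_v=(1-D_{v0})I_{v0}+D_{v0}(1-D_{v1})I_{v1}+\Phi_{v0}+D_{v0}\Phi_{v1}.$$
The coefficients of $I_{v0}$ and $I_{v1}$ are nonnegative and sum to at most $1$. At height $j$ and for $r\le2$, their $r$-th derivatives are $O(2^{-jr})$. Those of the last two terms are $O(j2^{j(1-r)})$. Each level therefore adds $O(j)$ to the gradient bound and $O(j^22^{-j})$ to the Hessian bound. Only the leaf terms $\Phi_v$ depend on $z$. Hence
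$$\|\nabla U\|=O(H^2),\qquad\|\nabla^2U\|=O(1),\qquad\|\nabla_zU\|\le C_3.$$

At most one term of $Z$ is nonzero at any point, because $1.01\|\vartheta_s+\vartheta_{s'}\|<3/2$. So $\nabla Z$ is Lipschitz with constant $O(4^{-j_0}k\omega/n)\le C_2$. Also $16\omega\le2\Lambda$ and $H^2\le\Lambda$. These facts give the weak convexity and Lipschitz claims.

Choose $C_0$ so that $C_0\Lambda$ exceeds the Lipschitz constant of $N_i-Z-KU$ by at least $1$. Then $\inf f=\inf_Xf$, and all subgradients outside $X$ have norm at least $1$.

**Step 2: the averaged walls.** On $X$, let $W(z,p)=\frac1n\sum_iN_i-Z$. Each stage has exactly $k$ owners, so $W(0,p)=0$. Let $s$ maximize $a=\langle\vartheta_s,\bar p\rangle$. Convexity of $h$ gives
$$W(z,p)\ge-h'(\xi(a))\langle\mu_s,z\rangle\ge-2.\tag{12}$$
In particular, $f(0)-\inf f\le2+KV_H$.

Suppose $a\ge7/8$. Every other stage then has $\langle\vartheta_{s'},\bar p\rangle\le5/8$. At $z=\hat\mu_s$, the walls of those stages vanish, while the walls of stage $s$ lie in the affine range of $h$. Thus
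$$W(\hat\mu_s,p)-W(z,p)\le-\|\mu_s\|\big(1-\langle\hat\mu_s,z\rangle\big).\tag{13}$$
Finally, for $x,x'\in X$, convexity of the $N_i$ bounds the directional derivative:
$$f'(x;x'-x)\le W(x')-W(x)+\tfrac{C_2}2\|p'-p\|^2-K\langle\nabla U(x),x'-x\rangle.\tag{14}$$

**Step 3: locating the active node.** Let $x\in X$ have $\alpha_{\rm root}\le7/8$. Call $v$ *open* if:

- $\alpha_v\le7/8$;
- every proper ancestor of $v$ has $\alpha<1/2$;
- whenever $v$ or an ancestor is a right child, its sibling has $\alpha>7/8$.

The root is open. Choose an open node $v$ with no open child.

We claim that no other node sharing the block of $v$ influences $U$ near $x$. If $v$ is a test leaf, the same holds for the signals of the other test leaves. To see this, let $w$ be the lowest common ancestor of the two nodes. Both lie strictly below children of $w$. If $v$ lies below $w0$, then $D_{w0}=0$ near $x$, which removes $U_{w1}$. If $v$ lies below $w1$, then $A_{w0}=D_{w0}=1$ near $x$, so $U_{w0}$ depends only on $\alpha_{w0}$. Openness also gives $\partial U/\partial U_v=1$.

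**Step 4: a descent direction.** Suppose first that $A_v+(1-A_v)E_v=1$. Let $v$ have height $j$ and block $q$. By monotonicity, $\partial U/\partial\alpha_v\ge2^j$. Moving $q$ by $\theta_v-q/2^j$ stays in $X$ and increases $U$ at rate at least $1-\alpha_v\ge1/8$. If $q$ is not the block $p$, then (14) is at most $-K/8$.

If $q$ is the block $p$, multiply this move by $\Theta=8(C_3+1)$ and also move $z$ to $0$. This is feasible because $2^{j_0}\ge L^{1/4}\ge\Theta$. Now $U$ increases at rate at least $1$. By (12) and $W(0,p')=0$, the bound (14) is at most $2+2C_2\Theta^2-K$. We choose $K=3+2C_2\Theta^2$.

In the remaining case, $\alpha_v<1/2$ and $E_v<1$. An internal node with these properties has an open child. So $v$ is the test leaf of some stage $s$, and $\langle\hat\mu_s,z\rangle<7/8$. Openness gives $\langle\vartheta_s,\bar p\rangle>7/8$. Move $z$ to $\hat\mu_s$. By Step 3 and monotonicity, the derivative of $U$ is nonnegative. By (13), the bound (14) is at most $-1/16$.

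In every case, a direction of length $O(1)$ has directional derivative at most $-1/16$. Every subgradient at $x$ therefore has norm at least an absolute constant. ∎

### B.2 Proof of Lemma 5

Fix the algorithm's random seed, and treat its output as a final query. Subgradient queries return the subgradient of least norm.

**Step 1: an auxiliary oracle.** Order the nodes in post-order. Call a node *late for $s$* if it equals or follows the test leaf of stage $s$. The node with key $\vartheta_s$ is not late for $s$. Obtain $f_i^{(s)}$ from $f_i$ by three changes:

- set $\alpha_v=0$ at late nodes;
- set the test signals of stages $s'\ge s$ to zero;
- delete the terms of stages $s'>s$ from $N_i$ and $Z$.

The auxiliary oracle keeps a counter $s$, initially $1$. On a query, it increases $s$ as long as $\langle\hat\mu_s,\pi(z)\rangle\ge2/5$, and halts if $s$ exceeds $S$. Otherwise it answers according to $f_i^{(s)}$.

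Consider the event that the $t$-th query is answered at counter $s$. This event, and the query on this event, depend neither on the keys late for $s$ nor on the walls of later stages. There are $\mathrm{poly}(n,T)$ queries, keys and walls. By concentration and a union bound, with probability at least $0.99$, no query answered at any counter $s$ does either of the following:

- hits a node late for $s$;
- has $\|z\|\le2$ and $|\langle c_{s'l},z\rangle|>\omega$ for some $s'>s$.

On this event and $\mathcal G$, we claim that $f_i=f_i^{(s)}$ near each answered query.

Late nodes have $\alpha_v<1/4$, so $A_v=D_v=0$. The current test leaf and its ancestors have $E_v=0$. Every other late node lies in a right subtree that is multiplied by $D_w=0$, for some $w$ on the path from that leaf to the root. So $U$ is unchanged.

The later terms of $Z$ vanish. If $\max\{\|z\|,\|\bar p\|\}\le2$, the later walls have negative arguments and vanish too. Otherwise the first term of $N_i$ dominates all walls. This proves the claim.

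The true and auxiliary runs thus agree until the auxiliary oracle halts. The root is late for every stage, so on these events it cannot be hit unless the oracle halts.

**Step 2: most stages are long.** Let $B=\lfloor n/k\rfloor$. Put $q_0=\lfloor km/1000\rfloor$ for function queries, and $q_0=\lfloor kB/4000\rfloor$ for subgradient queries.

When the counter reaches $s$, the owners and vectors of stage $s$ still have their prior law. Condition on all keys and earlier stages. Consider the continuation in which the counter is frozen for $q_0$ answers.

For function queries, reveal the owners for free. Each answer is then determined by at most one linear measurement $\langle c_{sl},z\rangle$.

For subgradient queries, reveal whether the component is an owner and, if so, its whole vector. This counts as $m$ measurements per owner. At most $2q_0/B$ groups ever have half their members queried. In any other group, a query finds a new owner with conditional probability at most $2/B$. So at most $4q_0/B$ owners are found in expectation.

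In both models, the expected number of measurements is at most $km/1000$. Given the revealed data, $\mu_s$ is Gaussian with covariance at most $I/m$. Its conditional mean $\bar\mu$ is a martingale. After orthonormalization within its group, each nonredundant measurement adds $\sigma^2/n^2=1/(km)$ to the predictable quadratic variation. By Doob's inequality, $\|\bar\mu\|\le1/10$ throughout with probability at least $0.9$.

Each query is determined by earlier answers. Hence $\langle\mu_s-\bar\mu,\pi(z)\rangle\le1/20$, except with probability $e^{-cm}$ per query. Also $\|\mu_s\|\ge1/2$ except with probability $e^{-cm}$. Together these bounds imply $\langle\hat\mu_s,\pi(z)\rangle<2/5$. So stage $s$ is completed with fewer than $q_0$ answers with probability at most $1/8$.

Halting within $Sq_0/2$ queries requires at least $S/2$ such short stages. By Markov's inequality, this has probability at most $1/4$. Adding the two exceptional events of Step 1 gives at most $0.27$. Since $km\ge ckd$ and $kB\ge n/2$, the lemma follows. ∎

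### B.3 Proof of Theorem 2

Let $\rho'\ge1$ be the absolute weak convexity bound of Lemma 4, and put $\epsilon'=\min\{c_2/2,1/4\}$. On $\mathcal G$, an $\epsilon'$-stationary point lies within $1/8$ of its proximal point, which has a subgradient of norm less than $c_2$. By Lemma 4, the stationary point hits the root.

A correct algorithm therefore hits the root with probability at least $0.99\cdot\frac23>0.3$. By Lemma 5 and (3), it needs
$$cTL^{-5/4}d^{5/4}k^{3/4}\ \text{ function queries},\qquad cTL^{-5/4}n(d/k)^{1/4}\ \text{ subgradient queries}.\tag{15}$$

It remains to check that the instances are admissible. Rescaling from $(\rho',\epsilon')$ to $(\rho,\epsilon)$ preserves the normalized gap $O(H2^H)$ and the normalized Lipschitz constant $O(n/\sqrt k)$. The former is at most $T$ for small $c_1$. The latter is at most $\kappa$ whenever $k\ge C_4n^2/\kappa^2$, for an absolute $C_4$.

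The assumption $\epsilon\le cG/\sqrt n$ gives $C_4n^2/\kappa^2\le n$. So both $k=n$ and $k=\max\{d,\lceil C_4n^2/\kappa^2\rceil\}$ are allowed. In (15), the first choice gives the bound for function queries and the second gives the bound for subgradient queries. The latter also applies to function queries, since a subgradient query includes the value. ∎
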